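# The Optimal State Size of State-Space Models on Almost Every Finite Automaton

Claude

*Autonomous unpublished manuscript*

## Abstract

One state-space model (SSM) layer with PD transition matrices can emulate any $N$-state finite-state automaton (FSA) with state size $N$ (Terzić et al., 2025). The accompanying lower bound of $N-1$ concerns one specially built automaton and assumes that each automaton state is encoded by one fixed vector. We determine how much state a typical automaton needs, without that assumption. For almost every FSA with $N$ states and $N$ letters, every single-layer SSM needs state size $N-O(1)$, so PD-SSM is optimal up to an additive constant. Over a fixed alphabet of $k\ge2$ letters, it needs at least $(\frac{k-1}{k+1}-o(1))N$. These bounds allow dense, complex and position-dependent transitions. They assume a linear readout whose margin is not exponentially small in the input length, and they have finite-length versions. We also show that optimality is specific to a layer that sees only the current token. If the transitions see $m$ earlier tokens, with $1\le m\le N^{1/3-\varepsilon}$, the optimal state size for almost every FSA is $\Theta(N/m)$, and PD matrices attain it. Consequently, two PD layers emulate almost every FSA with total state size $O(N^{2/3+\varepsilon})$.

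## 1 Introduction

State-space models process a sequence through a recurrence that is affine in the hidden state, which permits parallel training and constant memory at inference (Gu and Dao, 2023). Their ability to track the state of an FSA depends on the structure of their transition matrices (Merrill et al., 2024), and their cost depends on the state size.

Terzić et al. (2025) introduced PD-SSM, whose transition matrices are products of a column one-hot matrix $P$ and a complex diagonal matrix $D$. They proved that one layer of state size $N$ emulates every $N$-state FSA. They also constructed an automaton with $N$ states and $N$ letters that needs state size $N-1$ under *unique state encodings*, where the hidden vector is a function of the automaton state.

This lower bound has two restrictions. A recurrent model may represent one automaton state by infinitely many vectors, and Example 1 below shows that this can reduce the state size from $N-1$ to $1$. Moreover, one hard automaton says little about the others. Later work removes the first restriction for groups (Rochau, 2027), but in a typical automaton no letter is a permutation. This leads to our question:

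> *How much state does an SSM need for a typical $N$-state automaton when it is free to encode the states as it likes?*

We compare two runs of an SSM that start from different automaton states and receive the same random input. If the state size is too small, the difference of the hidden vectors loses a fixed fraction of its correlation with the true states in every block of input. This loss is faster than the rate at which the true states merge, so the readout must fail. We obtain the following results.

- **One layer.** Almost every FSA over $N$ letters needs state size $N-O(1)$ (Theorem 1), and almost every binary FSA needs at least $(1/3-o(1))N$ (Theorem 2). Neither bound assumes unique encodings.
- **Lookback.** When the transitions also see $m$ earlier tokens, as they do after a short convolution, the optimal state size is $\Theta(N/m)$ for $1\le m\le N^{1/3-\varepsilon}$. PD matrices attain this order (Theorems 2 and 3).
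- **Two layers.** Total state size $O(N^{2/3+\varepsilon})$ suffices for almost every FSA. A second layer therefore saves a polynomial factor (Theorem 3).

## 2 Background

### 2.1 State-Space Models

Let $\sigma_1\sigma_2\cdots$ be the input. An *SSM with lookback $m\ge0$ and state size $d$* has a fixed initial vector $x_0$ and computes

$$
x_t=A_t(u_t)x_{t-1}+b_t(u_t)\in\mathbb C^d,\qquad y_t=C_t(u_t)x_t+c_t(u_t)\in\mathbb C^N .
$$

Here $u_t=(\sigma_{t-m},\dots,\sigma_t)$, padded with blanks at the start. The four coefficient maps are arbitrary and may depend on $t$. An ordinary single layer has $m=0$. Note that $d$ counts complex coordinates.

In a *PD-SSM*, the coefficient maps do not depend on $t$, the matrix $C$ is constant, and $A(u)=P(u)D(u)$. The matrix $P(u)$ is binary with one nonzero entry per column, and $D(u)$ is diagonal with entries of modulus in $[0,1]$. Both may be any functions of the layer's input. In a two-layer model, the input of the second layer is the state of the first.

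### 2.2 Emulating Finite-State Automata

An FSA has states $Q=\{1,\dots,N\}$ with $N\ge2$, an alphabet $\Sigma$ of $k$ letters, and an initial state $q_{\rm init}$. We write $qw$ for the state reached from $q$ by the word $w$, and define the matrix $P_w$ by $P_we_q=e_{qw}$. Let $y(w)$ be the output of the SSM after reading $w$.

**Definition 1 (Emulation).** An SSM is *correct at length $T$ with condition number $\kappa\ge1$* if there is a $\gamma>0$ such that, for all $w\in\Sigma^T$ and all $q\ne q_{\rm init}w$,

$$
\operatorname{Re}y(w)_{q_{\rm init}w}\ge \operatorname{Re}y(w)_q+\gamma,\qquad \|y(w)\|_2\le\kappa\gamma .
$$

It *emulates* the FSA if it is correct at every length $T$ with condition number $e^{o(T)}$. We write $d_m$ for the least state size of an emulator with lookback $m$.

The definition covers bounded outputs with a positive margin. It is invariant under scaling, so it also covers a one-hot state that decays geometrically. Finally, it covers unique encodings $q\mapsto v_q$ with any decoder, because the decoder can be replaced by the scores $y_q=2v_q^*x-\|v_q\|^2$.

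In a *random FSA*, the $kN$ transitions are independent and uniform in $Q$. A statement holds for *almost every* FSA, or *with high probability*, if its probability tends to $1$ as $N\to\infty$.

### 2.3 Limitations of the Known Lower Bounds

A bound under unique encodings need not be a bound on emulation.

**Example 1.** Let an automaton over $\{a,b\}$ count the trailing $a$'s of its input, capped at $N-1$. Under unique encodings $v_0,\dots,v_{N-1}$, the vectors $v_i-v_{N-1}$ form a nilpotent chain of length $N-1$ for $A(a)$, so $d\ge N-1$. However, the scalar updates $x\mapsto(x+1)/2$ for $a$ and $x\mapsto0$ for $b$ place the $N$ states in disjoint closed intervals. Affine scores separate these with a margin, so $d_0=1$.

Arguments based on groups use words that permute many states. They cannot give a linear bound for typical automata in this way: by Proposition 3, no nonempty word permutes more than $O(N^{2/3+\varepsilon})$ states. Table 1 summarizes the comparison.

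| Source | Automata | Model | State size |
|---|---|---|---|
| Terzić et al. (2025) | worst case | one layer, unique encodings | $N-1$ to $N$ |
| Zubić et al. (2026) | worst case | exact affine updates of fixed encodings | $N-1$ |
| Rochau (2027) | groups | bounded, continuous stacks | characterized by finite orthogonal groups |
| **Theorem 1** | almost all, $k=N$ | one layer | $N-O(1)$ |
| **Theorem 2** | almost all, $k$ fixed | one layer | $\ge(\frac{k-1}{k+1}-o(1))N$ |
| **Theorem 3** | almost all, $2\le k\le N$ | lookback $1\le m\le N^{1/3-\varepsilon}$ | $\Theta(N/m)$ |
| **Theorem 3** | almost all, $2\le k\le N$ | two PD layers | $O(N^{2/3+\varepsilon})$ |

*Table 1: State size for emulating an $N$-state automaton.*

## 3 Bounds on the State Size of a Given Automaton

This section gives one lower bound and one upper bound for a fixed automaton. The propositions and theorems are proved in Appendix B.

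### 3.1 A Spectral Lower Bound

Let $V\subset\mathbb C^N$ consist of the vectors whose entries sum to zero, and let $\Pi$ be the orthogonal projector onto $V$. Every $P_w$ preserves $V$. A *matrix on $V$* is a matrix $Y$ with $Y=\Pi Y\Pi$. We write $\|\cdot\|_{\rm tr}$ for the trace norm.

**Definition 2 (Block Spectrum).** Fix a word $v$ of length $m$. A *block* is a random word $w$ of some fixed length $n>m$ that always ends in $v$. Set

$$
\Psi(Y)=\mathbb E\,P_wYP_w^*,\qquad G=\mathbb E\,P_w^*P_w,\qquad \Lambda=\Psi(\Pi)/\operatorname{tr}\Psi(\Pi).
$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $G^{1/2}\Lambda G^{1/2}$, let $\lambda$ be their sum, and let $\theta_d=\sum_{i\le d}\lambda_i$.

The entry $G_{pq}$ is the probability that a block merges $p$ and $q$. Also $\operatorname{tr}\Psi(Y)=\operatorname{tr}(GY)$ and $\|G\|\le N$. Since $\Pi=\frac1{2N}\sum_{p\ne q}(e_p-e_q)(e_p-e_q)^*$,

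$$
\operatorname{tr}\Psi^j(\Pi)=(N-1)\Pr[\text{a uniform pair of distinct states is unmerged after } j\text{ blocks}]. \tag{1}
$$

Thus $\lambda=\operatorname{tr}\Psi^2(\Pi)/\operatorname{tr}\Psi(\Pi)$ is at most $1$, and at least the probability that such a pair survives two blocks.

**Proposition 1 (Spectral Lower Bound).** *Suppose that:*

- **(H1)** $\|\Psi(Y)-\operatorname{tr}(GY)\Lambda\|_{\rm tr}\le N^{-5}\operatorname{tr}Y$ *for every $Y\succeq0$ on $V$;*
- **(H2)** $\lambda\ge3/4$;
- **(H3)** *for some letters $a,b$, the states $q_{\rm init}av$ and $q_{\rm init}bv$ are still distinct after a block with probability at least $1/2$.*

*If an SSM with lookback $m$ and state size $d$ is correct at length $T$ with condition number $\kappa$, then*

$$
\theta_d\ \ge\ \lambda^2-\frac3{N^2}-\frac{2n}{T}\log(48N\kappa^2).
$$

Proposition 1 contains the worst-case bound of Terzić et al. Take three letters that act as the identity, the cycle $(1\,2\cdots N)$ and the transposition $(1\,2)$. Let a block represent a uniform permutation, padded with the identity letter. By Schur's lemma, $\Psi(Y)=\operatorname{tr}(Y)\Pi/(N-1)$. The hypotheses hold with $\lambda=1$, and $\theta_d=d/(N-1)$ for $d<N$. Letting $T\to\infty$ gives $d_0\ge N-1$.

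### 3.2 Compressing the PD State with Lookback

After reading a word $u$, the automaton lies in the image $Qu$. A layer that sees $u$ only has to store a position within this set. The factor $P$ can update that position, while the factor $D$ keeps the name of the state in a phase, where a fixed linear readout finds it.

**Proposition 2 (PD Emulation with Lookback).** *Let $r_m=\max_{u\in\Sigma^m}|Qu|$. Every FSA is emulated by a PD-SSM with lookback $m$, state size $r_m$ and a linear readout of size $N\times r_m$. It is also emulated by a two-layer PD-SSM without lookback, with state sizes $m+1$ and $r_m$. Both models reach finitely many hidden vectors and have condition number $O(N^{5/2})$ at every length.*

For $m=0$ we have $r_0=N$, which is the upper bound of Terzić et al.

## 4 Results for Almost Every Automaton

### 4.1 Large Alphabets

**Theorem 1 (Optimality up to an Additive Term).** *There is an absolute constant $C$ such that the following holds for almost every FSA with $\log^{12}N\le k\le N$ letters. Every single-layer SSM that is correct at some length $T$ with condition number $\kappa$ has state size*

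$$
d\ \ge\ N-C\,\frac{\log N}{\log k}\left(1+\frac{N\log(N\kappa)}{T}\right).
$$

*In particular, $N-C\log N/\log k\le d_0\le N$.*

For $k=N$, the alphabet size of the hard instance of Terzić et al., this gives $d_0=N-O(1)$. The obstruction also appears on short inputs. If $\kappa$ is polynomial in $N$, correctness at a single length $T\ge\log^2N$ forces $d\ge(1-o(1))N$.

### 4.2 Fixed Alphabets

**Theorem 2 (Lower Bound with Lookback).** *Fix $k\ge2$ and $\varepsilon\in(0,1/3)$, and let $0\le m\le N^{1/3-\varepsilon}$. There is a constant $C=C(k,\varepsilon)$ such that the following holds for almost every FSA with $k$ letters. If an SSM with lookback $m$ is correct with condition number $\kappa$ at a length $T\ge C(m+\log^{16}N)\log(N\kappa)$, then*

$$
d\ \ge\ \frac{(1-\varepsilon)N}{m+\frac{k+1}{k-1}} .
$$

*In particular, $d_m$ satisfies this bound.*

An emulator remains one when letters are removed. Hence Theorem 2 also applies to larger alphabets, and $d_0=(1-o(1))N$ with high probability whenever $k\to\infty$.

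### 4.3 Lookback and Depth

To apply Proposition 2, we need all words of length $m$ to have small images simultaneously.

**Proposition 3 (Images of Words).** *Fix $\varepsilon\in(0,1/3)$, and let $2\le k\le N$ and $1\le m\le N^{1/3-\varepsilon}$. Almost every FSA satisfies $r_m\le4000N/(\varepsilon m)$.*

**Theorem 3 (Optimal Tradeoff and Depth Separation).** *For $\varepsilon,k,m$ as in Proposition 3, almost every FSA satisfies*

$$
\frac{(1-\varepsilon)N}{m+3}\ \le\ d_m\ \le\ \frac{4000N}{\varepsilon m},
$$

*and a PD-SSM achieves the upper bound. Moreover, almost every FSA is emulated by a two-layer PD-SSM of total state size $O_\varepsilon(N^{2/3+\varepsilon})$, while every single-layer emulator has state size at least $(1-\varepsilon)N/3$.*

## 5 Conclusion

The state size of PD-SSM is optimal on almost every automaton, up to an additive constant for $N$ letters and up to a constant factor for two letters. This holds against dense transitions and without unique encodings. PD matrices remain optimal up to a constant factor when the layer sees earlier tokens, and in that setting the required state is smaller by a factor proportional to the lookback.

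**Limitations and Future Work.** The lower bounds assume a linear readout with a subexponential condition number. Some restriction is necessary, since an arbitrary readout makes one dimension sufficient (Terzić et al., 2025, Proposition 4), but we do not treat general continuous readouts. We do not determine the leading constant for fixed $k$, and we prove no lower bound for general two-layer models. Finally, the upper bounds concern state size and not parameter count. The matrices in Proposition 2 can be computed from the window with $O(N(m+1))$ table operations, but a dictionary listing them all may be exponentially large in $m$.

## Appendix A: Probabilistic Background

**Exposure.** We generate a random FSA by drawing each transition when a walk first needs it. A uniformly chosen starting state also counts as a draw. A draw is a *hit* if its value is a state already seen. A walk that enters an unseen state makes a draw at every later step, up to and including its next hit. If at most $r$ draws are made and at most $S$ states are seen, then

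$$
\Pr[\text{at least } i\text{ hits}]\le\binom ri(S/N)^i. \tag{2}
$$

This also holds conditionally on earlier draws.

**Matrix Bernstein inequality** (a consequence of Tropp, 2012, Theorem 1.6). Let $X_1,\dots,X_k$ be independent centered $r\times r$ matrices of norm at most $B$. For $0<\eta\le B$,

$$
\Pr\Big[\big\|\tfrac1k\textstyle\sum_iX_i\big\|\ge\eta\Big]\le2r\exp\big(-k\eta^2/(3B^2)\big). \tag{3}
$$

**Disjoint occurrence** (Reimer, 2000). In a finite product probability space, events $E_1,\dots,E_r$ *occur disjointly* at an outcome if its values on $r$ pairwise disjoint sets of coordinates force the respective events. The probability of disjoint occurrence is at most $\prod_i\Pr[E_i]$.

## Appendix B: Proofs

### B.1 The Spectral Lower Bound

We follow the part of the true state difference that can be recovered linearly from the hidden state difference. Its covariance has rank at most $d$ after every block.

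*Proof of Proposition 1.* If $T<6n$, the asserted lower bound is negative. Otherwise write

$$
T=(m+1)+(j+1)n+r,\qquad 1\le r\le n .
$$

Then $j\ge T/n-3\ge T/(2n)$.

**Two coupled runs.** Run the SSM on the prefixes $av$ and $bv$, each followed by the same independent blocks $w_1,w_2,\dots$. After $i$ blocks, let $z_i\in\mathbb C^d$ be the difference of the hidden vectors. Let $s_i\in V$ be the difference of the one-hot vectors of the automaton states.

Every block is preceded by $v$ in both runs. The coefficients used during a block therefore agree in the two runs and depend only on that block and its position. The additive terms cancel, so for some matrices $L_i(w)$,

$$
z_{i+1}=L_i(w_{i+1})z_i,\qquad s_{i+1}=P_{w_{i+1}}s_i .
$$

Let $F_i$ be the span of the $d$ coordinates of $z_i$ in the Hilbert space $L^2(w_1,\dots,w_i)$ of complex random variables. Project each coordinate of $s_i$ orthogonally onto $F_i$, and call the resulting vector $\hat s_i$. It takes values in $V$, and $Y_i=\mathbb E\,\hat s_i\hat s_i^*$ has rank at most $d$.

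We have $F_{i+1}\subseteq F_i\otimes L^2(w_{i+1})$, and the projection of $s_{i+1}$ onto the larger space is $P_{w_{i+1}}\hat s_i$. Comparing the norms of the two projections of $\xi^*s_{i+1}$, for each $\xi\in\mathbb C^N$, gives

$$
Y_{i+1}\preceq\Psi(Y_i). \tag{4}
$$

**The recoverable part decays.** Put $t_i=\operatorname{tr}Y_i$ and $g_i=\operatorname{tr}(GY_i)$. By (4), $t_{i+1}\le g_i$.

The matrix $G^{1/2}Y_{i+1}G^{1/2}$ has rank at most $d$. By (4), its trace is at most the sum of the $d$ largest eigenvalues of $G^{1/2}\Psi(Y_i)G^{1/2}$. Using (H1) and $\|G\|\le N$, we obtain

$$
g_{i+1}\le\theta_dg_i+N^{-4}t_i .
$$

Hence $g_{i+1}+N^{-2}t_{i+1}\le(\theta_d+N^{-2})(g_i+N^{-2}t_i)$. Since $Y_0\preceq s_0s_0^*$, both $g_0$ and $t_0$ are at most $2$. Therefore

$$
t_{j+1}\le g_j\le3(\theta_d+N^{-2})^j. \tag{5}
$$

**The true difference persists.** Put $\beta_i=\mathbb E\|s_i\|^2=\operatorname{tr}\Psi^i(s_0s_0^*)$. By (H3), $\beta_0=2$ and $\beta_1\ge1$. Applying (H1) to $\Psi^i(s_0s_0^*)$ gives

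$$
\beta_{i+2}\ge\lambda\beta_{i+1}-N^{-4}\beta_i .
$$

If $\beta_{i+1}\ge\beta_i/2$, this and (H2) give $\beta_{i+2}\ge(\lambda-N^{-2})\beta_{i+1}\ge\beta_{i+1}/2$. By induction,

$$
\beta_{j+2}\ge\tfrac12(\lambda-N^{-2})^j. \tag{6}
$$

**The readout relates the two.** At time $T$, let $h$ be the difference of the outputs and $s$ the difference of the one-hot states. Then $s=P_{w'}s_{j+1}$, where $w'$ consists of the first $r$ letters of $w_{j+2}$.

If the two states differ, adding the margin inequalities of the two runs gives $\operatorname{Re}\langle h,s\rangle\ge2\gamma$. Thus $\operatorname{Re}\langle h,s\rangle\ge\gamma\|s\|^2$ in all cases. Also $\|h\|\le2\kappa\gamma$, and $\mathbb E\|s\|^2\ge\beta_{j+2}$ because merged states stay merged.

Since $r\ge1$, the readout coefficients at time $T$ agree in the two runs and depend only on $w_{j+2}$. The coordinates of $h$ therefore lie in $F_{j+1}\otimes L^2(w_{j+2})$. Using $\|P_{w'}\|^2\le N$,

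$$
\gamma\beta_{j+2}\le|\mathbb E\langle h,s\rangle|=|\mathbb E\langle h,P_{w'}\hat s_{j+1}\rangle|\le2\kappa\gamma\sqrt{Nt_{j+1}} .
$$

With (5) and (6), this yields

$$
(\lambda-N^{-2})^{2j}\le48N\kappa^2(\theta_d+N^{-2})^j .
$$

Take $j$-th roots and use $e^{-x}\ge1-x$, $\lambda\le1$ and $j\ge T/(2n)$. ∎

### B.2 The PD Construction

*Proof of Proposition 2.* Let $q_t$ be the automaton state at time $t$. Put $S_t=Q\sigma_{t-m+1}\cdots\sigma_t$ for $t\ge m$, and $S_t=\{q_t\}$ for $t<m$. Then

$$
q_t\in S_t,\qquad |S_t|\le r_m,\qquad S_{t-1}\sigma_t\subseteq S_t .
$$

The padded window $u_t$ determines both $S_{t-1}$ and $S_t$. Let $i_t(q)$ be the position of $q$ in the increasing list of $S_t$, and let $\omega=e^{2\pi\mathrm i/N}$.

For $q\in S_{t-1}$, let column $i_{t-1}(q)$ of $P(u_t)$ be $e_{i_t(q\sigma_t)}$. Let the corresponding diagonal entry of $D(u_t)$ be $\omega^{q'-q}$, where $q'=q\sigma_t$. Fill the unused columns of $P(u_t)$ with $e_1$ and the unused diagonal entries with $1$. Use no additive terms, and start from $x_0=\omega^{q_0}e_{i_0(q_0)}$. By induction,

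$$
x_t=\omega^{q_t}e_{i_t(q_t)} .
$$

The constant readout $C_{qi}=\omega^{-q}$ gives $(y_t)_q=\omega^{q_t-q}$. This output has norm $\sqrt N$ and margin $1-\cos(2\pi/N)$, so the condition number is $O(N^{5/2})$.

For the two-layer model, code the letters by distinct nonzero numbers and the blank by zero. The first layer starts at $0\in\mathbb C^{m+1}$. It uses the cyclic shift as $P$ and $D=\operatorname{diag}(1,\dots,1,0)$, and adds the code of $\sigma_t$ to its first coordinate. Its state lists $u_t$, and the layer constructed above serves as the second layer. ∎

### B.3 Large Alphabets

With many letters, the hypotheses of Proposition 1 follow from concentration over the letters.

*Proof of Theorem 1.* On the matrices on $V$, with the Frobenius inner product, define $\Phi(Y)=\frac1k\sum_\sigma P_\sigma YP_\sigma^*$. Let $f_\sigma(p)$ be the number of preimages of $p$ under $\sigma$, and put $\eta=k^{-1/4}$.

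**Concentration.** With high probability:

- (a) the two largest singular values of $\Phi$ are at most $2$ and $\eta$;
- (b) $\Phi(\Pi)\succeq(1-\eta)\Pi$ and $\Phi^*(\Pi)\succeq(1-\eta)\Pi$;
- (c) $\frac1k\sum_\sigma f_\sigma(p)f_\sigma(q)\le1+\eta$ for all $p\ne q$, and $\frac1{kN}\sum_\sigma\sum_pf_\sigma(p)(f_\sigma(p)-1)\le2$.

To see this, first compute the means. The off-diagonal entries of a matrix $Y$ on $V$ sum to $-\operatorname{tr}Y$. For a uniform random map, it follows that $\mathbb E\,P_\sigma YP_\sigma^*=\operatorname{tr}(Y)\Pi/N$. Thus $\mathbb E\Phi$ has rank one and norm at most $1$, and both matrices in (b) have mean $(1-1/N)\Pi$. Both averages in (c) have mean $1-1/N$.

Now replace the summand of a letter by zero if $\max_pf_\sigma(p)>\log N$. This event has probability at most $N/\lceil\log N\rceil!=N^{-\omega(1)}$. With high probability no summand is replaced, and the means change by $N^{-\omega(1)}$. Since $\|P_\sigma\|^2=\max_pf_\sigma(p)$, all truncated summands have norm at most $\log^2N$.

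Apply (3) with $B=2\log^2N$ and deviation $\eta/2$. Each of the $O(N^2)$ estimates fails with probability at most $2N^2\exp(-\log^2N/48)$. This proves (a)–(c).

Let a block be a uniform word of length $n=\lceil35\log N/\log k\rceil$. Then $\Psi=\Phi^n$ and $n\eta\to0$. For large $N$ we have $2\eta\le k^{-1/5}$, so $(2\eta)^n\le N^{-7}$.

**Survival and spectrum.** Start from a uniform pair of distinct states. By the first part of (c), the probability of being at a given pair of distinct states after $t$ letters is at most $(1+\eta)^t/(N(N-1))$. By the second part, the probability of merging at any given one of the first $2n$ steps is at most $3/N$. By (1), $\lambda\ge1-6n/N$, which gives (H2), and $1\le\operatorname{tr}\Psi(\Pi)\le N$.

The maps $\Phi$ and $\Phi^*$ preserve the semidefinite order. Iterating (b) gives

$$
\Lambda\succeq(1-o(1))\Pi/N,\qquad \Pi G\Pi=(\Phi^*)^n(\Pi)\succeq(1-o(1))\Pi .
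$$

The matrix $\Lambda^{1/2}G\Lambda^{1/2}$ has the eigenvalues $\lambda_i$, so $\lambda_{N-1}\ge1/(2N)$. Moreover, distinct states $p,q$ survive a block with probability $\frac12(e_p-e_q)^*G(e_p-e_q)=1-o(1)$. Two fixed letters send $q_{\rm init}$ to distinct states with high probability, so (H3) holds.

**Mixing.** On antisymmetric tensors, the norm of $\Phi\otimes\Phi$ is the product of the two largest singular values of $\Phi$. By (a), this is at most $2\eta$. For $Y\succeq0$ on $V$, the $N^2\times N^2$ matrix

$$
\Psi(Y)\otimes\Psi(\Pi)-\Psi(\Pi)\otimes\Psi(Y)
$$

therefore has Frobenius norm at most $2N^{-7}\sqrt N\operatorname{tr}Y$. Its trace norm is at most $2N^{-11/2}\operatorname{tr}Y$. Take the partial trace over the second factor, which does not increase the trace norm, and divide by $\operatorname{tr}\Psi(\Pi)\ge1$. This gives (H1).

**Conclusion.** For $d\le N-1$ we have $\theta_d\le\lambda-(N-1-d)/(2N)$. Proposition 1 and $\lambda-\lambda^2\le6n/N$ now give

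$$
N-1-d\le12n+\frac6N+\frac{4nN}{T}\log(48N\kappa^2).
$$

This is the first claim. For an emulator, let $T\to\infty$. The bound $d_0\le N$ is Proposition 2 with $m=0$. ∎

### B.4 Fixed Alphabets

With few letters, we prove mixing through the Markov chain on pairs of states. In this subsection $k$ is fixed, constants may depend on it, and a *pair* is an ordered pair of distinct states. Put

$$
h=\lfloor0.1\log_kN\rfloor,\qquad L=40h,\qquad H=\log^7N .
$$

For pairs $z,z'$, let $M(z,z')$ be the probability that a uniform word of length $L$ maps $z$ to $z'$. The matrix $M$ is substochastic, since a pair can merge.

The first lemma shows that the chain spreads out from every starting pair.

**Lemma 1.** *With high probability, $M(z,z')\le H/N^2$ for all pairs $z,z'$.*

*Proof.* Call the FSA *sparse* if exploring all words of length at most $h$ produces at most one hit from any single state, and at most two hits from any pair. By (2), the failure probabilities for a given state and a given pair are $O(N^{-1.6})$ and $O(N^{-2.4})$. So the FSA is sparse with high probability.

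Fix a sparse FSA and a pair $(p,q)$. The graph explored from one state is a tree with at most one extra edge. A walk from its root is determined by its endpoint and the number of times it uses that edge. Hence at most $h+1$ words of length at most $h$ lead from $p$, or from $q$, to any given state.

We next count the words $w$ of length $h$ such that $pw=p'w'$ for some $p'\in\{p,q\}$ and some proper prefix $w'$ of $w$. Delete the longest common final sequence of edges from these two walks. This gives

$$
w=uf,\qquad w'=u'f,\qquad |u|>|u'|,\qquad pu=p'u' .
$$

The state $pu$ is $p$ or $q$, or it has two incoming edges in the graph explored from the pair. There are at most four such states, so there are at most $8(h+1)^2$ choices of $(u,u')$. Since $u'f$ is a prefix of $uf$ and $|u|>|u'|$, each choice determines $f$ letter by letter. The count is therefore at most $8(h+1)^2$. The same holds with $qw$ in place of $pw$.

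Consequently, let $U$ be a set of $O(\log^2N)$ states. With probability at least $1-N^{-0.09}$, a uniform word of length $h$ takes both $p$ and $q$ to states that lie outside $U$ and that neither walk visited at an earlier time.

Now fix $z,z'$ and put $\nu=\lceil5\log_2N\rceil$. Make $\nu$ runs from $z$ with independent uniform words of length $L$, and regard the states of $z'$ as seen from the outset. Call a run *novel* if at some step both walks enter states not seen before that step. Call it *successful* if it is novel and ends at $z'$.

On a sparse FSA, apply the preceding estimate to the 40 consecutive parts of a run. Given the earlier runs, a run is unmerged but not novel with probability at most $N^{-3}$. It is therefore successful with probability at least $M(z,z')-N^{-3}$.

On the other hand, expose the FSA during the runs. In a successful run the walks never merge. After both enter unseen states, each makes its own draws until it has a hit, and each must have one because it ends at a seen state. By (2), the conditional probability of success is at most some $p_0=O(\log^6N/N^2)$. Hence

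$$
\mathbb E\big[\mathbf 1_{\rm sparse}\,(M(z,z')-N^{-3})_+^{\nu}\big]\le p_0^{\nu}.
$$

By Markov's inequality, the FSA is sparse with $M(z,z')>2p_0+N^{-3}$ with probability at most $2^{-\nu}\le N^{-5}$. Take a union bound over $z,z'$. ∎

The second lemma shows that most rows of $M$ overlap. Call $z,z'$ *linked* if $\sum_yM(z,y)M(z',y)\ge1/(2k^2N^2)$, where $y$ ranges over pairs.

**Lemma 2.** *With high probability, at most $N^{7/2}$ choices of $(z,z')$ are not linked.*

*Proof.* Let $z=(p,q)$ and $z'=(p',q')$ consist of four distinct states. There are only $O(N^3)$ other choices. Fix letters $a\ne b$ and consider words $w,w'$ of length $L$ that end in $a$ and $b$, respectively. There are $W=k^{L-1}\ge N^3$ words of each kind.

Call $(w,w')$ *clean* if $pw=p'w'$, $qw=q'w'$, and the four walks have no other repeated states. Let $Z$ count the clean choices. Exposure gives $\mathbb EZ=(1-O(L^2/N))W^2/N^2$.

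Condition on the four walks of a clean $(w,w')$. Consider another choice $(u,u')$ with $u\ne w$ and $u'\ne w'$. Expose its walks in the order $(p,u)$, $(p',u')$, $(q,u)$, $(q',u')$.

Suppose that $(u,u')$ is clean. Each new walk follows the corresponding old walk until their words differ, and then makes a draw. The second and fourth walks end at seen states, so each has a hit. If there are no further hits, then $pu$ and $qu$ are new states, each first entered by an $a$-transition. The last steps of the second and fourth walks are $b$-transitions, so they are draws that must take prescribed values.

By (2), the conditional probability that $(u,u')$ is clean is thus at most $N^{-2}+O(L^6/N^3)$. At most $2W$ choices have $u=w$ or $u'=w'$. It follows that

$$
\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big(\frac{L^6}{N}+\frac{N^2}{W}\Big)=O\Big(\frac{L^6}{N}\Big).
$$

Since $\sum_yM(z,y)M(z',y)\ge Z/(kW)^2$, Chebyshev's inequality shows that $z,z'$ are unlinked with probability $O(L^6/N)$. The expected number of unlinked choices is $O(N^3L^6)$, and Markov's inequality finishes the proof. ∎

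*Proof of Theorem 2.* Assume the conclusions of both lemmas. Put

$$
\rho=\frac1{2k^2H},\qquad \tau=2L\lceil16\rho^{-2}\log N\rceil=O(\log^{16}N).
$$

Let a block be a uniform word of length $\tau$ followed by a fixed word $v$ of length $m$, so that $n=\tau+m$.

**Survival.** Two walks from distinct states cannot merge without a hit. Neither can two walks from $q_{\rm init}$ with different first letters. By (2), a hit within $O(n)$ steps has probability $O(n^2/N)=o(1)$. By Markov's inequality and (1), with high probability (H3) holds and

$$
\lambda=1-o(1),\qquad \operatorname{tr}\Psi(\Pi)=(1-o(1))N .
$$

**Mixing.** Write $\mu\wedge\mu'=\mu\otimes\mu'-\mu'\otimes\mu$. Let $M\otimes M$ act on antisymmetric measures on couples $(z,z')$, with the $\ell^1$ norm. Such a measure is a combination of the measures $\delta_z\wedge\delta_{z'}$, which have norm $2$ and disjoint supports. It suffices to bound the action on these.

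If $z,z'$ are linked, Lemma 1 shows that the pointwise minimum $\zeta$ of the two rows of $M$ has mass at least $\rho$. The term $\zeta\otimes\zeta$ cancels in their wedge, so the wedge has norm at most $2(1-\rho^2)$.

For arbitrary $z,z'$, the wedge of the two rows has norm at most $2$. By the two lemmas, its part on unlinked couples has norm at most $N^{7/2}H^2/N^4\le1$. After a second application of $M\otimes M$, the norm is therefore at most $2(1-\rho^2)+\rho^2$.

Thus $2L$ letters contract the norm by a factor $1-\rho^2/2$, and $\tau$ letters contract it by $N^{-8}$. Appending $v$ does not increase it.

For a matrix $Y$ on $V$, let $Y^\circ$ be its off-diagonal part, viewed as a complex measure on pairs. Then $\Psi(Y)^\circ$ is the image of $Y^\circ$ under one block of the pair chain. If $Y\succeq0$, then $\|Y^\circ\|_1\le N\operatorname{tr}Y$. Also $\|\Pi^\circ\|_1\le N$. Hence

$$
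\|\Psi(Y)^\circ\wedge\Psi(\Pi)^\circ\|_1\le2N^{-6}\operatorname{tr}Y .
$$

Sum this measure over its second argument. Since $\sum Y^\circ=-\operatorname{tr}Y$ for every matrix on $V$, the result is, up to sign, the off-diagonal part of

$$
\operatorname{tr}\Psi(\Pi)\,\big(\Psi(Y)-\operatorname{tr}(GY)\Lambda\big).
$$

This matrix has zero row sums, so its trace norm is at most twice the $\ell^1$ norm of its off-diagonal part. Dividing by $\operatorname{tr}\Psi(\Pi)\ge1$ gives (H1).

**Spectrum.** Let $\pi$ be the law of the state reached by a block from a uniform state. We have $\Psi(\Pi)\preceq\mathbb E P_wP_w^*=N\operatorname{diag}(\pi)$, so $\Lambda\preceq(1+o(1))\operatorname{diag}(\pi)$. Therefore

$$
\sum_i\lambda_i^2\le(1+o(1))X,\qquad X=\sum_{p,q}\pi(p)\pi(q)G_{pq}^2 .
$$

Given the FSA, $X$ is the success probability of the following experiment. Draw uniform states $p,q$ and blocks $u,u',w,w'$, all independently. The experiment succeeds if

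$$
puw=qu'w\quad\text{and}\quad puw'=qu'w' .
$$

Repeat it $\nu=\lceil\log N\rceil$ times while exposing the FSA, and condition on the earlier repetitions. By (2), two or more hits in one repetition have probability $O(\nu^2n^4/N^2)$. This is $o((m+1)/N)$, because $m\le N^{1/3-\varepsilon}$.

Consider a success with at most one hit, exposing the two walks from $p$ first. The walks from $q$ need a hit to meet them. So the walks from $p$ form a tree of new states, and the hit is the only way into this tree from outside.

Before the hit, the walks from $q$ lie in a second tree of new states. They must therefore pass the hit at the same time $t\in\{0,\dots,2n\}$, having read the same $t$ letters. Afterwards they must stay in the first tree, since they could not return to it, and they end at depth $2n$. This forces three things:

- $u'w$ and $u'w'$ agree up to position $t$;
- $uw$ and $u'w$ agree after position $t$;
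- the walk $(q,u'w)$ makes a draw at time $t$, whose value is the state of the walk $(p,uw)$ at time $t$.

Given the words, the last event has probability at most $1/N$. The two conditions on the words have probability $k^{-(\tau-t)}$ for $t\le\tau$, probability $1$ for $\tau<t\le n$, and probability $k^{-\min(t-n,\tau)}$ for $t>n$. These sum to at most $\alpha+o(1)$, where

$$
\alpha=m+\frac{k+1}{k-1}.
$$

Hence $\mathbb EX^\nu\le((1+o(1))\alpha/N)^\nu$. Since $\nu\to\infty$, Markov's inequality gives $X\le(1+o(1))\alpha/N$ with high probability.

**Conclusion.** By Cauchy–Schwarz, $\theta_d^2\le(1+o(1))\,d\alpha/N$. If $T\ge(8/\varepsilon)\,n\log(48N\kappa^2)$, Proposition 1 gives $\theta_d\ge1-\varepsilon/4-o(1)$. Together these give $d\ge(1-\varepsilon)N/\alpha$. An emulator satisfies the condition on $T$ at all sufficiently large lengths. ∎

### B.5 Images of Words

We first bound the expected image of one word by comparison with a branching process. We then make the bound uniform over all words.

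**Lemma 3.** *If $\ell\ge1$ and $\ell^3=o(N)$, then for large $N$ every word $w=\sigma_1\cdots\sigma_\ell$ satisfies $\mathbb E|Qw|\le4N/\ell$.*

*Proof.* Let $c(q)=|\{p:pw=qw\}|$, so that $|Qw|=\sum_q1/c(q)$. The *tree* of a state $y$ consists of all $(p,t)$ with $0\le t\le\ell$ and $p\sigma_{t+1}\cdots\sigma_\ell=y$. These trees partition a set of size $(\ell+1)N$. So at most $N/(\ell+1)$ of them have more than $n_0=(\ell+1)^2$ elements. Call the others *small*. It suffices to prove that, for each $q$,

$$
\mathbb E\big[\mathbf 1\{qw\text{ has a small tree}\}/c(q)\big]\le(2+o(1))/\ell. \tag{7}
$$

Expose the walk $q=q_0,\dots,q_\ell$. It repeats a state with probability $O(\ell^2/N)=o(1/\ell)$. Condition on a walk without repetitions, mark its states, and put $B_0=\{q_\ell\}$.

Given $B_i$, ask for each unmarked $p$ whether $p\sigma_{\ell-i}\in B_i$. Mark the states with a positive answer, and let $B_{i+1}$ consist of them and $q_{\ell-i-1}$. The sets $B_i$ are disjoint, and $c(q)\ge|B_\ell|$. If the tree of $qw$ is small, at most $n_0$ states are ever marked.

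All that is known about a transition from an unmarked state is that it avoids some earlier sets $B_{i'}$. The answers in a round are therefore conditionally independent, and each is positive with probability at least $|B_i|/N$. Put $\mu=1-n_0/N$ and $f(x)=e^{-\mu(1-x)}$. While at most $n_0$ states are marked,

$$
\mathbb E\big[x^{|B_{i+1}|-1}\mid\text{past}\big]\le f(x)^{|B_i|}\qquad(0\le x\le1).
$$

Let $E_i$ be the event that at most $n_0$ states are marked once $B_i$ is formed, and let $\varphi_i(x)=\mathbb E[x^{|B_i|-1}\mathbf 1_{E_i}]$. Then $\varphi_0=1$ and $\varphi_{i+1}(x)\le f(x)\varphi_i(f(x))$. Writing $f_i$ for the $i$-th iterate of $f$ and using $f'=\mu f$, we get

$$
\varphi_\ell\le f_1f_2\cdots f_\ell=\mu^{-\ell}f_\ell' .
$$

Integrating over $[0,1]$ gives $\mathbb E[\mathbf 1_{E_\ell}/|B_\ell|]\le\mu^{-\ell}(1-f_\ell(0))$.

The numbers $a_i=1-f_i(0)$ satisfy $a_{i+1}\le1-e^{-a_i}\le a_i/(1+a_i/2)$, so $a_\ell\le2/\ell$. Since $\mu^{-\ell}=1+o(1)$, this proves (7). ∎

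*Proof of Proposition 3.* Put $J=\lceil3/\varepsilon\rceil\le4/\varepsilon$. The claim is trivial for $m<J$. Otherwise put $\ell=\lfloor m/J\rfloor\ge m/(2J)$. It suffices to prove $r_m\le500N/\ell$. Extending a word cannot enlarge its image, so we may assume $m=J\ell$.

Put $s=2\lceil2m\log N\rceil$. Then $k^me^{-s}=o(1)$ and $sm^2=O(N^{1-3\varepsilon}\log N)$. We establish three properties that hold with high probability.

**(i) Few states lie on loops.** For $w\in\Sigma^m$, let $F(w)$ be the set of states fixed by some nonempty factor of $w$. We claim that $|F(w)|\le2sm$ for all $w$.

A *loop* is a state $y$ with a position in $w$, such that the walk from $y$ that reads $w$ from this position returns to $y$. We stop the walk at its first return. Count the sequences of $s$ loops in which no starting state lies on an earlier loop. If $|F(w)|>2sm$, there are at least $(sm)^s$ of them.

Expose the walks of a candidate sequence in turn. Each starting state must be unseen, so a return needs one of at most $m$ draws to take that value. The expected number of sequences is thus at most $(Nm)^s(m/N)^s=m^{2s}$. Hence $\Pr[|F(w)|>2sm]\le(m/s)^s\le e^{-s}$, and a union bound over $w$ proves the claim.

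**(ii) Any $s$ walks have few hits.** We claim that for every $w\in\Sigma^m$ and all states $p_1,\dots,p_s$, exposing their walks along $w$ in turn produces fewer than $sJ/2$ hits. By (2), a given choice fails with probability at most

$$
\left(\frac{2e\ell s(m+1)}{N}\right)^{sJ/2}\le N^{-\varepsilon Js}\le N^{-3s}.
$$

There are at most $k^mN^s\le N^{2s}$ choices.

**(iii) Few tuples have disjoint witnesses.** For $u\in\Sigma^\ell$, let $Z(u)$ count the tuples $(y_1,\dots,y_{s/2})$ of states for which the events $\{y_i\in Qu\}$ occur disjointly. Reimer's inequality and Lemma 3 give

$$
\mathbb EZ(u)\le(\mathbb E|Qu|)^{s/2}\le(4N/\ell)^{s/2}.
$$

By Markov's inequality and a union bound, $Z(u)\le e^s(4N/\ell)^{s/2}$ for all $u$.

**Counting.** Assume (i)–(iii), and suppose that $R=|Qw|>500N/\ell$ for some $w\in\Sigma^m$. Choose a set $S$ of $R$ states with distinct images under $w$. Their walks occupy distinct states at every time. Cut each walk into $J$ segments of length $\ell$.

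Call $(p_1,\dots,p_s)\in S^s$ *admissible* if, for each $i$, every segment of the walk from $p_i$ starts outside $F(w)$ and outside the walks from $p_1,\dots,p_{i-1}$. By (i), at most $J(2sm+s(m+1))\le R/2$ choices of $p_i$ are excluded at each stage. So there are at least $(R/2)^s$ admissible tuples.

Expose the walks of an admissible tuple in turn. Every segment starts at a state visited for the first time: earlier walks avoid it, and an earlier visit by the same walk would place it in $F(w)$. A segment without a hit therefore draws all its transitions. In particular, different segments without hits use disjoint sets of transitions.

By (ii), there is an index $j$ such that at least $s/2$ of the $j$-th segments have no hit. Select $s/2$ of them. Their endpoints form a tuple counted by $Z(u)$, where $u$ is the $j$-th part of $w$. Each endpoint determines its starting state in $S$.

An admissible tuple is thus determined by $j$, the selected indices, these endpoints, and the other $s/2$ starting states. By (iii),

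$$
(R/2)^s\le J\,2^s\,e^s(4N/\ell)^{s/2}R^{s/2}.
$$

For large $N$ this gives $R\le64e^2J^{2/s}N/\ell<500N/\ell$, a contradiction. ∎

*Proof of Theorem 3.* For the lower bounds, restrict the FSA to two letters and apply Theorem 2, once with lookback $m$ and once with lookback $0$. The upper bound on $d_m$ follows from Propositions 2 and 3. For two layers, take $m=\lfloor N^{1/3-\varepsilon}\rfloor$ in these propositions. The total state size is $m+1+r_m=O_\varepsilon(N^{2/3+\varepsilon})$. ∎

## Appendix C: Related Work

**State Size of SSMs.** The PD parametrization and the bounds we strengthen are due to Terzić et al. (2025). Flash PD-SSM retains the one-hot upper bound (Terzić et al., 2026). Zubić et al. (2026) obtain the worst-case total dimension $N-1$ for exact affine updates of encoded states. For groups, Shakerinava et al. (2026) characterize diagonal stacks. Rochau (2027) characterizes bounded continuous stacks with prescribed block sizes, allowing non-unique encodings and nonlinear readouts. Chung et al. (2026) show that an affine map fixing all state encodings is the identity on their differences, and extend this to preserved class centroids. Our lower bounds need no word that fixes or permutes all the states.

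**Origins of the Techniques.** In the language of matrix product states (Fannes et al., 1992), $\Psi$ is a transfer operator and the $\lambda_i$ play the role of Schmidt weights. Sundar and Elliott (2026) use the discarded Schmidt weight to bound the loss from truncation from above. Proposition 1 bounds the loss from below, for every recurrence of a given size. Storing a position inside a known image set is the idea behind the holonomy decomposition (Eilenberg, 1976). Peng et al. (2025) use lower layers to present a window of tokens to a higher layer. The distinguished walk in Lemma 3 follows the size-biased tree method of Lyons et al. (1995).

**Random Automata.** Nicaud (2014) and Chapuy and Perarnau (2022) find particular short words with small images, whereas Proposition 3 controls all words of a given length. Quattropani and Sau (2022) determine the meeting time of two independent walks. Cheng (2026) determines it for two prescribed states driven by a common word. Hypothesis (H1) requires mixing uniformly over all pairs, which we prove directly. The device of taking high moments by running several walks on one lazily exposed graph is from Bordenave et al. (2018).
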